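# Heaviest Bits First: Short Proofs on BDDs for Pseudo-Boolean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Abío, Nieuwenhuis, Oliveras, Rodríguez-Carbonell and Mayer-Eichberger proved that every Pseudo-Boolean inequality with $n$ variables and $\ell$-bit coefficients has a generalized arc-consistent SAT encoding of size $\mathcal O(n^3\ell)$, built from reduced ordered binary decision diagrams (ROBDDs) with two clauses per node. We give a short, self-contained proof of this theorem. Like them, we split the coefficients into powers of two, but we read the heaviest powers first. The naive branching diagram is then already small and already reduced, so neither node intervals nor a merging algorithm are needed.

We also reprove the companion lower bound. The constraint of Hosaka, Takenaga and Yajima on $4n^2$ variables is known to need $2^n$ nodes in every variable ordering. One explicit family of assignments shows that it needs $\binom{2n}{n}$, which is optimal for this constraint up to a polynomial factor.

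## 1. Introduction

This paper is about Pseudo-Boolean (PB) constraints
$$C:\quad a_1x_1+\cdots+a_nx_n\le K,$$
with 0/1 variables $x_i$ and positive integers $a_i$ and $K$. Any other nontrivial integer inequality over 0/1 variables can be put in this form by complementing variables and rescaling. We write $\ell=\lfloor\log_2 a_{max}\rfloor+1$ for the number of bits of the largest coefficient.

One way to hand $C$ to a SAT solver is to build its ROBDD and turn the nodes into clauses. Abío, Nieuwenhuis, Oliveras, Rodríguez-Carbonell, and Mayer-Eichberger (2012) studied how far this can go. They first reproved a result of Hosaka, Takenaga, and Yajima (1994): the ROBDD may be exponential in every variable ordering. Their main theorem then removes the obstacle. If the coefficients are split into powers of two, ROBDDs give an encoding of size $\mathcal O(n^3\ell)$ that is *generalized arc-consistent* (GAC), meaning that unit propagation finds every variable that $C$ forces to be false.

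Their proof reads the lightest powers first. In that order, exponentially many right-hand sides can lead to the same node. They therefore attach an interval of right-hand sides to each node, develop the properties of these intervals, count their endpoints, and use them in a construction algorithm. In the opposite order there is nothing to merge.

**Example 1.** *Split $6x_1+5x_2+3x_3\le 8$ as $4x_1+4x_2+2x_1+2x_3+x_2+x_3\le 8$. Branch on the six terms from left to right as if their variables were independent. Stop when the remaining budget is negative or pays for all remaining terms. The budgets that survive are:*

| Next term | $4x_1$ | $4x_2$ | $2x_1$ | $2x_3$ | $x_2$ | $x_3$ |
|---|---|---|---|---|---|---|
| Remaining weight | 14 | 10 | 6 | 4 | 2 | 1 |
| Budgets | 8 | 8, 4 | 4, 0 | 2, 0 | 0 | 0 |

*Budgets in one column differ by multiples of the next coefficient. We will see that this makes them both few and pairwise inequivalent.*

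**Contributions and outline:**

- Section 3: A new short proof of the lower bound (Theorem 10 of Abío et al.), for the same constraint and with $\binom{2n}{n}$ in place of $2^n$, and a nearly matching upper bound.
- Subsection 4.1: A direct description of the ROBDD of a decomposed constraint, with at most $2n$ nodes per level.
- Subsections 4.2 and 4.3: The main theorem, obtained by following one path in such a diagram. Section 4 does not depend on Section 3.
- Section 5: A comparison with earlier proofs and an account of the ideas we borrow.

## 2. Preliminaries

A *BDD* is a rooted acyclic graph with terminal nodes True and False. Each inner node has a *selector* variable, a *false child* and a *true child*. A total assignment determines a path from any node to a terminal, so each node computes a Boolean function. The BDD is *ordered* if the selectors on every path follow one fixed ordering without repetition. It is a *ROBDD* if, in addition, no two nodes compute the same function. A function has exactly one ROBDD per ordering (Bryant, 1986). Its *size* is its number of nodes.

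A *partial assignment* $A$ is a non-contradictory set of literals over $x_1,\dots,x_n$. Let $A^0$ be the total assignment obtained by making all unassigned variables false. Since the coefficients are positive, $A$ extends to a model of $C$ if and only if $A^0$ satisfies $C$.

Given a clause set $S$, a literal is *propagated from* $A$ if it belongs to $A$, or if it occurs in a clause whose other literals all have their negations already propagated. A *conflict* is a pair of opposite propagated literals. Propagated literals hold in every model of $S$ that extends $A$. The set $S$, which may use auxiliary variables, is:

- an *encoding* of $C$ if the models of $C$ are exactly the restrictions of the models of $S$;
- *consistent* if every $A$ that does not extend to a model of $C$ leads to a conflict;
- *GAC* if $\overline{x}_i$ is propagated from $A$ whenever $A$ extends to a model of $C$ but $A\cup\{x_i\}$ does not.

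## 3. A PB Constraint with Only Large ROBDDs

The constraint of Hosaka et al. is
$$H_n:\quad\sum_{i=1}^{2n}\sum_{j=1}^{2n}\left(2^{2n+i-1}+2^{j-1}\right)x_{i,j}\ \le\ K,\qquad K=n\,(2^{4n}-1).$$
View an assignment as a $2n\times 2n$ matrix. Give row $i$ the weight $2^{2n+i-1}$ and column $j$ the weight $2^{j-1}$, so that a cell weighs as much as its row plus its column. These $4n$ weights are $1,2,\dots,2^{4n-1}$. Hence a *balanced* matrix, one with $n$ ones in every row and column, weighs exactly $K$.

### 3.1 The Lower Bound

**Example 2.** *For $n=2$, the following matrix is balanced for each of the six vectors $v\in\{0,1\}^4$ with two ones:*
$$\begin{pmatrix} v_0&v_1&v_2&v_3\\ v_1&1-v_1&1&0\\ v_2&0&1-v_2&1\\ v_3&1&0&1-v_3\end{pmatrix}.$$

We show that, halfway through reading the border of such a matrix, a ROBDD must remember all of $v$.

**Theorem 3.** *For every $n\ge1$ and every variable ordering, the ROBDD of $H_n$ has at least $\binom{2n}{n}\ge 2^n$ nodes.*

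*Proof.* **The cut.** Call the heaviest row *row 0* and the lightest column *column 0*. There are $4n-2$ cells that lie in exactly one of the two. Cut the ordering as soon as half of these have appeared, and call a cell *early* or *late* according to its side of the cut.

Apart from their common cell, row 0 has as many early cells as column 0 has late ones. So we can number the other rows and the other columns from $1$ to $2n-1$ in such a way that, for each $k\ge1$, exactly one of $(0,k)$ and $(k,0)$ is early. Let $\rho_k$ and $\kappa_k$ be the weights of row $k$ and column $k$. Thus $\rho_0=2^{4n-1}$ and $\kappa_0=1$.

**The matrices.** For each $v=(v_0,\dots,v_{2n-1})\in\{0,1\}^{2n}$ with $n$ ones, define $X_v$ as in Example 2. Cells $(0,k)$ and $(k,0)$ hold $v_k$, and for $k\ge 1$ cell $(k,k)$ holds $1-v_k$. Any other cell $(k,l)$ holds 1 if $l-k$ is congruent to one of $1,\dots,n-1$ modulo $2n-1$, and 0 otherwise. Every $X_v$ is balanced.

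Let $s(v)$ be the total weight of the early ones of $X_v$. If $s(v)<s(v')$, then the late part of $X_v$ completes the early part of $X_v$ to weight $K$, and that of $X_{v'}$ to weight more than $K$. The two early parts therefore lead to different nodes. It remains to prove that $s$ is injective.

**The weights.** We have $s(v)=\text{const}+\sum_k d_kv_k$, where $d_0$ is $0$ or $\rho_0+\kappa_0$, and for $k\ge 1$ the value of $d_k$ is:

| | $(k,k)$ late | $(k,k)$ early |
|---|---|---|
| $(0,k)$ early | $\rho_0+\kappa_k$ | $\rho_0-\rho_k$ |
| $(k,0)$ early | $\kappa_0+\rho_k$ | $\kappa_0-\kappa_k$ |

Work modulo $M=\rho_0-1=1+2+\cdots+2^{4n-2}$, so that $\rho_0\equiv\kappa_0=1$. In every case $d_k\equiv 1+e_k$, where $e_0=\pm\kappa_0$ and $e_k\in\{\pm\rho_k,\pm\kappa_k\}$ for $k\ge1$. As $v$ and $v'$ have equally many ones,
$$s(v)-s(v')\equiv\sum_k e_k\,(v_k-v'_k)\pmod M.$$
For $v\neq v'$, the right side is a nonempty signed sum of distinct powers of two, so it is not zero. It uses at most $2n$ of the $4n-1$ powers that add up to $M$, so its absolute value is less than $M$. Hence $s(v)\ne s(v')$. □

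### 3.2 The Exponent Cannot Be Improved

Since $\binom{2n}{n}\ge 4^n/(2n+1)$, the next statement determines the smallest ROBDD size of $H_n$ up to a polynomial factor.

**Proposition 4.** *If the rows are read one after another from heaviest to lightest, the ROBDD of $H_n$ has $\mathcal O(n^4 4^n)$ nodes.*

*Proof.* Fix a variable in a row of weight $\rho\ge4^n$. A node with this selector says that the unread terms add up to at most some $B$. The node is not constant, so $B$ is nonnegative and less than the total unread weight, which is below $4n\rho+2n4^n\le 6n\rho$.

Moreover, $B\equiv K-t\pmod\rho$, where $t\in[0,2n4^n)$ is the sum of the column weights of the ones read so far. Each $t$ allows at most $6n$ values of $B$. So each of the $4n^2$ variables is the selector of at most $12n^24^n$ nodes. □

## 4. Small ROBDDs by Coefficient Decomposition

In Subsections 4.1 and 4.2, the right-hand side $K$ may be any integer and the left-hand side may be empty.

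### 4.1 The Naive Diagram Is Small and Reduced

Write each $a_i$ as a sum of distinct powers of two, and sort all resulting terms from heaviest to lightest. This gives
$$\tilde C:\quad w_1y_1+\cdots+w_Ny_N\le K,\qquad w_1\ge\cdots\ge w_N,\qquad N\le n\ell,$$
where each $y_k$ is a fresh copy of some $x_i$. When every copy takes the value of its original, $\tilde C$ and $C$ agree. Put $W_k=w_k+\cdots+w_N$ and $W_{N+1}=0$.

Let $[k,B]$ stand for the constraint $w_ky_k+\cdots+w_Ny_N\le B$. We regard it as a node:

- if $B<0$, it is the False node;
- if $B\ge W_k$, it is the True node;
- otherwise it has selector $y_k$, false child $[k+1,B]$ and true child $[k+1,B-w_k]$.

Let $D(C)$ consist of the nodes reachable from $[1,K]$. It is an ordered BDD in which every node computes the constraint that names it.

**Lemma 5.** *$D(C)$ has at most $2n$ nodes with any given selector, and it is the ROBDD of $\tilde C$.*

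*Proof.* Let $[k,B]$ be an inner node. The weights before $w_k$ are multiples of $w_k$, and each power of two occurs at most $n$ times. Therefore
$$B\equiv K \pmod{w_k}\qquad\text{and}\qquad 0\le B<W_k\le n\left(w_k+\tfrac{w_k}{2}+\cdots+1\right)<2n\,w_k.$$
This leaves at most $2n$ values for $B$.

To see that $D(C)$ is reduced, take the first $j>k$ with $W_j\le B$. Then $B<W_{j-1}\le W_j+w_k$. The assignment that makes exactly $y_j,\dots,y_N$ true satisfies $[k,B]$, but no longer does so if $y_k$ is made true as well. So $[k,B]$ depends on $y_k$, and differs from the terminals and from all nodes with later selectors.

The same assignment violates every inner node $[k,B']$ of $D(C)$ with $B'<B$, because the congruence gives $B'\le B-w_k<W_j$. Hence no two nodes compute the same function. □

The definition is also a construction algorithm. Generate the nodes level by level, storing $[k,B]$ at position $\lfloor B/w_k\rfloor$ of an array of length $2n$. This takes $\mathcal O(n^2\ell)$ arithmetic operations.

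### 4.2 Propagation along One Path

We use each node of $D(C)$ as an auxiliary variable. Consider an inner node $\nu$ with false child $f$ and true child $t$, whose selector is a copy of $x$. Following Abío et al., it contributes the two clauses
$$\nu\to f,\qquad\qquad \nu\wedge x\to t.$$
Let $E(C)$ consist of these clauses and two unit clauses that give the terminals their values. Let $r$ be the root.

**Lemma 6.**

1. *Every total assignment to the variables of $C$ extends to a model of $E(C)$ in which $r$ has the truth value of $C$.*
2. *If $A^0$ violates $C$, then $\overline r$ is propagated from $A$.*

*Proof.*

1. Give each copy the value of its original, and each node the truth value of its constraint. The clauses hold because $w_ky_k+s\le B$ implies $s\le B$, and implies $s\le B-w_k$ when $y_k=1$.

2. Give each copy the value of its original in $A^0$. The resulting path leads from $r$ to False, whose negation is a unit clause. Walk back along it. If the path leaves $\nu$ by the false edge, the first clause propagates $\overline\nu$. If it leaves by the true edge, then $x\in A$ and the second clause propagates $\overline\nu$. The walk ends with $\overline r$. □

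In particular, $E(C)$ together with the unit clause $r$ is a consistent encoding of $C$ of size $\mathcal O(n^2\ell)$.

### 4.3 The Generalized Arc-consistent Encoding

From here on $K$ is positive again. Let $C_i$ be the constraint $\sum_{j\ne i}a_jx_j\le K-a_i$, which results from setting $x_i$ to true. Let $r_i$ be the root of $D(C_i)$, where the $n$ diagrams share only their terminals. The encoding is
$$S\;=\;\bigcup_{i=1}^n\Big(E(C_i)\cup\{x_i\to r_i\}\Big).$$

**Example 7.** *In Example 1, the assignment $A=\{x_1\}$ forces $x_3$ to be false. Here $C_3$ splits as $4x_1+4x_2+2x_1+x_2\le5$, and the path of $A^0$ is $[1,5]$, $[2,1]$, $[3,1]$, False. Propagation falsifies these nodes in reverse order, and then $x_3\to r_3$ yields $\overline x_3$.*

**Theorem 8** (Abío et al., 2012). *Every PB constraint $a_1x_1+\cdots+a_nx_n\le K$, with $K$ positive and with positive coefficients of at most $\ell$ bits, has a consistent and GAC encoding with $\mathcal O(n^3\ell)$ variables and clauses. It is obtained in polynomial time from $n$ ROBDDs of decomposed constraints, using one binary and one ternary clause per inner node and $n+2$ further clauses.*

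*Proof.* We show that $S$ has these properties. By Lemma 5, the diagrams are ROBDDs with at most $2n^3\ell$ inner nodes in total. So $S$ has at most $4n^3\ell+n+2$ clauses, and it is built with $\mathcal O(n^3\ell)$ arithmetic operations on numbers of polynomial length.

Extend a model of $C$ to each $E(C_i)$ by Lemma 6.1. If $x_i$ is true, then $C_i$ holds, and so does $r_i$. Thus every model of $C$ extends to a model of $S$.

Now let $\overline x_i\notin A$, and suppose that $A\cup\{x_i\}$ does not extend to a model of $C$. Then $A^0$ violates $C_i$. By Lemma 6.2, $\overline r_i$ is propagated, and hence so is $\overline x_i$. This proves GAC.

Finally, suppose that $A$ itself does not extend to a model of $C$. As $K$ is positive, $A$ contains some $x_i$. The previous paragraph then propagates $\overline x_i$, a conflict. This proves consistency. Applied to total assignments, it also shows that only models of $C$ extend to models of $S$. □

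**Remark 9.** The size and propagation claims follow just as quickly for the lightest-first ROBDDs that Abío et al. use. If $w_1\le\cdots\le w_N$, a node with selector $y_k$ computes $w_ky_k+\cdots+w_Ny_N\le K-s$ for some $0\le s<(2n-1)w_k$. All its weights are multiples of $w_k$, so it depends only on $\lfloor (K-s)/w_k\rfloor$, which takes at most $2n$ values. The proof of Lemma 6 carries over unchanged. The difference is that equivalent constraints must now be merged.

## 5. Related Work

Theorem 8 and the design of its encoding belong to Abío et al. (2012). We keep their coefficient decomposition and their two clauses per node. Passing from consistency to GAC through the constraints $C_i$ is a method they credit to Bailleux, Boufkhad, and Roussel (2009) and to Bessiere, Katsirelos, Narodytska, and Walsh (2009). Table 1 shows what has changed. Their intervals and construction algorithm remain useful for undecomposed constraints, for which we offer no replacement.

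| Step | Abío et al. (2012) | This paper |
|---|---|---|
| Size | Intervals and their endpoints (Proposition 5, Lemma 14, Corollary 15) | One congruence |
| Building the ROBDD | Interval recurrence and search trees (Proposition 7, Algorithms 1 and 2, Theorem 19) | Plain recursion, already reduced |
| Propagation | Induction with four cases (Theorem 22) | One path |

Table 1: The two proofs of the main theorem.

The recursion on pairs $[k,B]$ is the standard one (Bailleux, Boufkhad, & Roussel, 2006; Eén & Sörensson, 2006). Reading the most significant bits first, and discarding states whose outcome is settled, is familiar from automata for linear arithmetic (Wolper & Boigelot, 2000; Klaedtke, 2004). There, as in the BDDs of Bartzis and Bultan (2003), it is the variables that are written in binary. Takenaga, Kaneda, and Yajima (1996) showed that reversing the ordering changes the OBDD size of a threshold function by less than its number of variables. So reversal does not make the diagrams substantially smaller. What it simplifies is their description and analysis.

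Other polynomial GAC encodings avoid BDDs. They count each bit position in unary and pass carries between positions. That of Bailleux et al. (2009) has $\mathcal O(n^3\ell\log n)$ clauses. That of Manthey, Philipp, and Steinke (2014) has $\mathcal O(n^2\ell\log^2 n)$, which is smaller than the bound in Theorem 8. Abío, Mayer-Eichberger, and Stuckey (2020) survey these methods. Closely related are the polynomial monotone circuits for weighted threshold functions of Beimel and Weinreb (2006), revisited by Farràs and Guiot (2025).

For the lower bound, we share with Abío et al. (their Lemma 9) the standard observation that assignments of weight exactly $K$ with different early weights reach different nodes. They then track the first appearances of rows and columns, distinguish which of the two reaches $n$ first, and complete an arbitrary early assignment to a balanced matrix. The family $X_v$ and the calculation modulo $M$ replace those steps.

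Stronger lower bounds in terms of the number of variables are known for other threshold functions (Takenaga, Nouzoe, & Yajima, 1997), and de Colnet (2020) proved a DNNF lower bound for a variant of $H_n$. Bollig (2009) also gives sharp OBDD bounds for a threshold function. We have not been able to consult that paper, and so claim no priority for the exponent in Section 3.

## 6. Conclusions and Future Work

When the heaviest bits are read first, the polynomial GAC encoding of Abío et al. rests on two short lemmas: the naive diagram is a small ROBDD, and unit propagation runs backwards along a rejecting path. The lower bound that motivates the encoding follows from one explicit family of balanced matrices, which also gives the right exponent for $H_n$.

We have not tested whether the heaviest-first ordering affects solver performance. We also do not know whether the $n$ diagrams can share enough structure to give GAC with $\mathcal O(n^2\ell)$ clauses.
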